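\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\title{The Optimal Size of Memorizing Neural Networks\\ with Conditional Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rectified Linear Unit (ReLU) network can memorize $n$ patterns while activating only $O(\log n)$ weights per pattern. Koyuncu proved this with $O(n)$ neurons and asked whether $O(\sqrt n)$ would suffice. We show that the optimal number is $\Theta(n/\log n)$ for arbitrary datasets, and $\Theta(n/\log^2 n)$ for polynomially separated patterns with binary labels. More generally, we determine the optimal numbers of neurons and weights, up to constant factors, as functions of the number $a$ of neurons that an input may activate. For $\delta$-separated patterns there is a sharp threshold at $a=\log_2(1/\delta)$. Below the threshold, $\Theta(n)$ weights are needed. Above it, $b$-bit labels need $\Theta(nb/a)$ weights and $\Theta(nb/a^2)$ neurons, until explicit saturation levels are reached. We also show that the optimal number of operations for $p$-dimensional inputs and $r$-dimensional outputs is $\Theta(\min\{p,n\}+r+\log n)$, improving the bound $O(rp+p^2\log n)$. Our networks obey their budget on every input, while our size converses only assume that it is obeyed on average over the dataset.
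\end{abstract}

\section{Introduction}

\subsection{Conditional Computation}
In conditional computation, the input decides which parts of a neural network are evaluated \cite{bengio,shazeer}. A network then has two separate costs: its total size, which must be stored, and its active size, which must be processed for each input. It is natural to ask how much of the first has to be paid in order to reduce the second.

Several works give theoretical support for the approach. Sparsely activated layers \cite{baykal} and tree-routed experts \cite{kratsios} can approximate regular functions while using few of their parameters at a time. A mixture of $K$ experts can memorize $n$ random examples with about $n/K+K$ active parameters \cite{jelassi}. The work closest to ours is that of Koyuncu \cite{koyuncu}. Its main theorem provides a ReLU network that memorizes any $n$ distinct patterns in $\mathbb R^p$, with non-negative outputs in $\mathbb R^r$, such that each stored pattern activates $O(r+p\log n)$ neurons and $O(rp+p^2\log n)$ weights. A converse shows that $\log_2(n/p)$ operations are necessary. The network has order $n$ neurons for fixed $p$ and $r$. Among the problems left open in \cite{koyuncu} are whether a much smaller network, for instance one with $O(\sqrt n)$ neurons, can do equally well, how the cost should depend on $p$ and $r$, and what changes if only the sum of the costs over the dataset is constrained.

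\subsection{Memorization Capacity}
Much is known when there is no constraint on activity. Real labels can be memorized with $O(\sqrt n)$ neurons and $O(n)$ weights \cite{yun}, and $\Omega(n)$ weights are necessary for arbitrary patterns even with two labels \cite{sontag}. If the patterns are bounded and $\delta$-separated and the labels are discrete, a sublinear number of weights is enough \cite{park}. Vardi, Yehudai, and Shamir \cite{vardi} reach $\sqrt n$ weights up to logarithmic factors, nearly matching the VC dimension bound of \cite{gj}. Yang and Yang \cite{yang} extend this to a width-depth tradeoff. In the other direction, Siegel \cite{siegel} shows that $\Omega(n)$ weights are necessary once $\delta$ is exponentially small in $n$.

The bounded-depth network of \cite{vardi} divides the dataset among many small subnetworks. Placing these behind the switches of \cite{koyuncu} leads to roughly $n/a$ weights in total with $a$ of them active. However, this loses logarithmic factors, and for $a\in\Theta(\log n)$ the loss cancels the entire saving. It also uses about as many neurons as weights.

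\subsection{Scope, Main Results, and Organization}
We resolve the three problems above. Our main result, Theorem \ref{th:main}, gives the order of the smallest network that memorizes with at most $a$ active neurons per input. For fixed $p$, scalar outputs, and budgets between a sufficiently large multiple of $\log n$ and $n^{1/3}$, it reads as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Dataset & Active neurons & Total neurons & Total weights\\
\midrule
Arbitrary (previous bound \cite{koyuncu}) & $O(\log n)$ & $O(n)$ & $O(n)$\\
\midrule
Arbitrary & $a$ & $\Theta(n/a)$ & $\Theta(n)$\\
$\delta$-separated, two labels & $a\le(1-\epsilon)\log_2(1/\delta)$ & $\Theta(n/a)$ & $\Theta(n)$\\
$\delta$-separated, two labels & $a\ge(1+\epsilon)\log_2(1/\delta)$ & $\Theta(n/a^2)$ & $\Theta(n/a)$\\
\bottomrule
\end{tabular}
\end{center}
The rates are the same under the per-input constraint and under the sum-constraint. Corollary \ref{cor} gives the corresponding results for networks with explicit if-else statements, including the optimal dependence on $p$ and $r$.

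The constructions build on the routing tree of \cite{koyuncu}, two-stage selection in the spirit of \cite{yun}, projection and range compression \cite{park}, bit extraction \cite{bartlett,vardi}, and multilevel hash tables for retrieval \cite{muller}. The difficulty is to combine them without losing a logarithmic factor in neurons, weights, or active weights. The converses count sign patterns as in \cite{gj}, and the converse for the threshold adapts the adjacent-pair argument of \cite{siegel}. What we add is a prefix code that describes the computation with one bit per \emph{active} neuron. It lets the average activity take the place of the total size in these arguments, with leading constant one.

Section \ref{sec:model} describes the model and Section \ref{sec:table} our basic building block. Section \ref{sec:ach} contains the achievability results. Section \ref{sec:conv} contains the converses and the resulting characterization, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

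{\bf Notation:} Logarithms have base $2$. We assume $n\ge4$ and write $\bar p=\min\{p,n\}$ and $\phi(z)=\max\{0,z\}$. The indicator function is $\mathbf 1(\cdot)$. The constants in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise. For sets of real numbers, $Y<Y'$ means that $y<y'$ for all $y\in Y$, $y'\in Y'$.

\section{System Model}\label{sec:model}
We use the models of \cite{koyuncu}.

\subsection{Unconditional Feedforward Networks}
A network $f$ is a directed acyclic graph whose edges carry non-zero real weights, so that skip connections are allowed. Its input nodes hold the constant $1$ and the components of $x\in\mathbb R^p$. Every other node is a neuron, which applies $\phi$ to its local field, the weighted sum of its predecessors. A bias is a weight leaving the constant node. The output is read from $r$ distinct neurons. Let $U(f)$ and $P(f)$ be the total numbers of neurons and weights.

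A \emph{dataset} consists of distinct patterns $x_1,\ldots,x_n\in\mathbb R^p$ and desired outputs $d_1,\ldots,d_n\in[0,\infty)^r$. A network \emph{memorizes} it if $f(x_i)=d_i$ for all $i$. Points are \emph{$\delta$-separated} if their pairwise $\ell_\infty$ distances are at least $\delta$. For $0<\delta\le1/n$ and an integer $b\ge1$, a \emph{$(\delta,b)$-dataset} has $\delta$-separated patterns in $[0,1]^p$ and scalar labels in $\{1,\ldots,2^b\}$. Throughout,
\[
L=\log(1/\delta)\ge\log n.
\]
Better separated patterns are covered by taking $\delta=1/n$. Using the Euclidean distance instead changes $L$ by at most $\frac12\log p$.

\subsection{Measuring the Cost of Computation}
\begin{definition}
Fix the values of the input nodes. A neuron is active if one of its predecessors has a non-zero value. A weight is active if it leads from an input node or an active neuron to an active neuron. The numbers of active neurons and weights at input $x$ are denoted by $A(x;f)$ and $W(x;f)$.
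\end{definition}
An active neuron is counted even if its own output is zero. Each active neuron has an active incoming weight, so $A(x;f)\le W(x;f)$. We call $\frac1n\sum_iA(x_i;f)$ the \emph{average activity} of $f$ on the dataset.

We will assemble networks from subnetworks, whose input nodes may be neurons of other subnetworks. The \emph{load} of a subnetwork is its largest number of active weights over all real values of its input nodes, including the node that normally holds $1$. The load of an assembled network is at most the sum of the loads of its parts. Moreover, a part whose input nodes are all zero has no active neurons or weights, and outputs zero.

\subsection{Conditional Networks}
A conditional network is a program in the form of a binary tree. Each vertex contains assignments $v\leftarrow\phi(\beta_1v_1+\cdots+\beta_kv_k)$, where $k\ge1$ and the $v_j$ are inputs, the constant $1$, or variables assigned earlier on the path from the root. An inner vertex chooses a child by comparing a variable with a constant. A leaf names $r$ distinct assigned variables as the output. Each executed addition, multiplication, or comparison is one \emph{operation}. The \emph{size} is the number of coefficients and comparison constants in the whole tree.

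\section{Synthesizing a Lookup Table with Few Active Weights}\label{sec:table}
Both of our memorizing networks rest on the following lemma, which stores a table so that an entry can be read at a prescribed load.

\begin{lemma}\label{lem:table}\leavevmode
\begin{enumerate}[label={[\roman*]}]
\item Let $Y_1<\cdots<Y_N$ be finite non-empty subsets of $[0,\infty)$, let $v_1,\ldots,v_N\in[0,\infty)^r$, and let $t\ge r$. There is a network that maps each $y\in Y_i$ to $v_i$, with $O(Nr)$ weights, $O(Nr/t+t)$ neurons, and load $O(t+\log N)$.
\item Let $M\ge1$ and $\beta\ge2$ be integers and let $t\ge\beta$. Let $E:\{0,\ldots,M-1\}\to\{0,\ldots,2^\beta-1\}$, and let $Y\subset[0,1)$ be finite and non-empty. There is a network that maps each $y\in Y$ to $E(\lfloor My\rfloor)$, with $O(M\beta/t+t)$ weights, $O(M\beta/t^2+t)$ neurons, and load $O(t+\log M)$.
\end{enumerate}
\end{lemma}
\begin{proof}(Sketch)
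A routing tree turns on a single leaf neuron. The outgoing weights of that neuron copy about $t$ real numbers into neurons shared by all leaves, and the correct numbers are selected there. For [ii], each of these numbers holds about $t$ bits of the table. The complete proof is in Appendix \ref{app:table}.
\end{proof}
Thus, at load of order $t$, a weight can hold $t$ bits and a neuron can hold $t^2$ bits. This is the origin of the rates $n/a$ and $n/a^2$.

\section{Memorization with Low Computational Complexity and Small Size}\label{sec:ach}
Our first theorem has the same hypotheses on the dataset as \cite[Theorem 2]{koyuncu}.

\begin{theorem}\label{th:general}
For every dataset and every $t\ge r+\log n$, there is a memorizing network $f$ such that, for all $x\in\mathbb R^p$,
\[
A(x;f)\in O(t),\qquad W(x;f)\in O(\bar p+t),\qquad U(f)\in O(nr/t+t),\qquad P(f)\in O(nr).
\]
\end{theorem}
\begin{proof}
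We first observe that any $n$ points that are $\eta$-separated remain $(\eta/n)$-separated on a suitable set of at most $\bar p$ coordinates. Start with all points in one cluster. If a cluster has two points, they differ by at least $\eta$ in some coordinate. The sorted values of that coordinate over the cluster then have a gap of at least $\eta/n$, and we split the cluster at this gap. After $n-1$ splits all clusters are singletons, and the coordinates used have the required property.

A generic linear form $w^Tx$ in these coordinates takes distinct values on the patterns. With a large bias $w_0$, so does the neuron $y=\phi(w^Tx+w_0)$, which has at most $\bar p+1\le n+1$ weights. Apply Lemma \ref{lem:table}[i] to its $n$ values, as singletons, and the corresponding desired outputs.
\end{proof}

At $t=r+\log n$, we obtain $O(r+\log n)$ active neurons and $O(\bar p+r+\log n)$ active weights. The additive dependence on the dimension comes simply from the standard projection to a line. The number of neurons is $O(nr/(r+\log n))$, which is sublinear for fixed $r$. Also, the network of \cite{koyuncu} may activate several paths for inputs near its decision boundaries, whereas our bounds have no exceptional inputs.

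For separated patterns with discrete labels, a further factor of $t/b$ can be saved.

\begin{theorem}\label{th:sep}
For every $(\delta,b)$-dataset, every $t\ge b+\log n$, and every integer $k\ge1$, there is a memorizing network $f$ such that, for all $x\in\mathbb R^p$,
\begin{align*}
A(x;f)&\le(1+1/k)L+O(t), & W(x;f)&\in O(t+kL+\bar p),\\
U(f)&\in O(nb/t^2+t+L), & P(f)&\in O(nb/t+t+kL+\bar p).
\end{align*}
\end{theorem}
\begin{proof}(Sketch)
A random projection is folded about $L$ times, at $1+1/k$ neurons per fold, which leaves the patterns $1/(4n^2)$-separated in $[0,1]$. They are then routed to blocks of about $t^3/b$ patterns. A block hashes its patterns into a table of labels and hands those that collide to a smaller table. From one table to the next, the number of patterns falls by a factor of $8$ and the load parameter by a factor of $2$. The weights, neurons, and loads therefore all form geometric series. Since a block is small, addressing its $O(\log t)$ tables adds only $O(\log^2t)$ to the load. The complete proof is in Appendix \ref{app:sep}.
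\end{proof}

\section{Ultimate Limits to Size and Computation}\label{sec:conv}
We now show that these constructions are optimal. The converse allows the graph of the network to depend on the dataset. It constrains active neurons, and hence also applies to a constraint on active weights.

\begin{theorem}\label{th:conv}
There is an absolute constant $c>0$ such that the following hold for all $p$ and all $a\ge\log n$.
\begin{enumerate}[label={[\roman*]}]
\item For all $b,r\ge1$, there is a dataset with $(1/n)$-separated patterns in $[0,1]^p$ and outputs in $\{1,\ldots,2^b\}^r$ for which every memorizing network with average activity at most $a$ satisfies
\[
\min\{P(f),\,aU(f)\}\ge\frac{c\,nrb}{a+b+\log r}.
\]
\item Let $0<\epsilon<1$, $a\le(1-\epsilon)L$, and $\epsilon L\ge12$. There is a $(\delta,1)$-dataset for which every memorizing network with average activity at most $a$ satisfies $\min\{P(f),\,aU(f)\}\ge c\,\epsilon n$.
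\item There is a $(1/n,1)$-dataset that forces an average activity of at least $\log(n/2)$. There is another that forces $W(x_i;f)\ge\min\{p,n-1\}$ for all $i$.
\end{enumerate}
\end{theorem}

Except for the last claim, we use patterns $(x,0,\ldots,0)$ with $x>0$, and positive labels. We can then delete the other input nodes and, repeatedly, all neurons without incoming weights. This changes neither the outputs nor the active neurons. So we consider networks with input nodes $1$ and $x$, and may assume $U(f)\le P(f)$.

Number the neurons in a topological order. The \emph{trace} $\tau(x)$ is the binary string that lists, for each active neuron in turn, whether its output is positive. Its length is $A(x;f)$. Suppose that we know the graph, the first $j\ge0$ bits $\sigma$, and the neurons to which they belong. The next active neuron is the first later neuron that has a predecessor among the input nodes or among those of the $j$ neurons whose bit is $1$. If there is no such neuron, the trace ends. By induction, $\sigma$ determines whether the trace continues, and at which neuron. The local field of that neuron is a polynomial $\psi_\sigma$ that has degree at most $j+1$ in the weights and is affine in $x$. Each output is zero or one of these local fields. Two facts follow.
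\begin{enumerate}[label=(T\arabic*)]
\item The traces of $f$ form a prefix-free set. By Kraft's inequality, $\sum_\tau2^{-|\tau|}\le1$.
\item The set of $x>0$ with a given trace is defined by affine inequalities. It is therefore an interval, and $f$ is affine on it.
\end{enumerate}

Fix integers $D,b\ge1$. The \emph{profile} of $f$ is the map $\Pi$ with $\Pi(x)=*$ if $|\tau(x)|>D$, and $\Pi(x)=(\tau(x),\hat f(x))$ otherwise. Here, $\hat f$ rounds each output to the nearest element of $\{1,\ldots,2^b\}$, with ties rounded up. Call a node \emph{heavy} if it has more than $D$ outgoing weights. Let $\mathcal N(V,D)$ be the class of networks with at most $V$ neurons and at most $V$ weights leaving non-heavy nodes. As there are $U(f)+2\le3U(f)$ nodes,
\begin{equation}\label{eq:member}
f\in\mathcal N(V,D)\quad\text{whenever}\quad V\ge\min\{P(f),\,3D\,U(f)\}.
\end{equation}

\begin{lemma}\label{lem:count}
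There is an absolute constant $C_1\ge1$ such that, on any set of $N$ positive numbers, the networks in $\mathcal N(V,D)$ have at most $2^{C_1V(D+b+\log(NV))}$ distinct profiles.
\end{lemma}
\begin{proof}
The \emph{skeleton} of a network consists of its number of neurons, its list of output neurons, its set of heavy nodes, and the edges leaving its non-heavy nodes. There are $2^{O(V\log(2V))}$ skeletons. Fix one.

If a heavy node is non-zero, more than $D$ neurons are active. We can thus compute $\Pi(x)$ by generating the trace bit by bit, and stopping with $*$ as soon as we meet a non-zero heavy node or a $(D+1)$th active neuron. This procedure uses only the at most $V$ edges of the skeleton. Its result is determined by the signs of the polynomials $\psi_\sigma-\theta$ in the weights of these edges, where $|\sigma|<D$ and $\theta\in\{0,\frac32,\frac52,\ldots,2^b-\frac12\}$. Over all $N$ points, there are at most $N2^{D+b}$ such polynomials, each of degree at most $D$.

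By Warren's theorem \cite{warren}, in the form given in \cite{gj}, any $s\ge V$ real polynomials of degree at most $D$ in $V$ variables take at most $(8eDs/V)^V$ sign vectors in $\{-,0,+\}^s$. Repeating polynomials if necessary, the bound $(8eDs)^V$ holds for all $s\ge1$. Taking $s=N2^{D+b}$ and multiplying by the number of skeletons proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
For [i], take the patterns $1/n,2/n,\ldots,1$, and set
\[
D=\lceil2a\rceil\le3a,\qquad V=\Bigl\lfloor\frac{nrb}{20C_1(a+b+\log r)}\Bigr\rfloor\le nr.
\]
The claim is trivial if $V=0$. Otherwise, $\log(nV)\le2a+\log r$, so Lemma \ref{lem:count} allows at most $2^{nrb/4}$ profiles. If the average activity is at most $a$, at most $n/2$ patterns have profile value $*$. Such a profile is consistent with at most $2^{nrb/2}$ of the $2^{nrb}$ labelings. Hence some labeling is not memorized with average activity at most $a$ by any member of $\mathcal N(V,D)$. By (\ref{eq:member}), it requires $\min\{P(f),9aU(f)\}\ge V+1$.

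For [ii], let $\lambda=\min\{L,2a+12\}$. In either case of the minimum,
\begin{equation}\label{eq:gap}
\lambda-a\ge12\quad\text{and}\quad\lambda-a\ge\epsilon\lambda/2.
\end{equation}
Let $R=\lfloor2^\lambda\rfloor\ge n$, $D=\lceil\lambda\rceil\le15a$, $b=1$, and $m=\lfloor n/2\rfloor$. The grid $\{1/R,\ldots,R/R\}$ is $\delta$-separated. Call $\{(2g-1)/R,\,2g/R\}$ the \emph{slot} $g$, for $1\le g\le Q=\lfloor R/2\rfloor$. Each ordered $m$-tuple of distinct slots defines a dataset: label the left point of each slot $1$ and its right point $2$, and if $n$ is odd, add another grid point with label $1$. The number of tuples is
\[
\binom Qm m!\ge(Q/e)^m\ge(2^{\lambda-2}/e)^m.
\]

Given a profile $\Pi$ on the grid, define for each slot $g=\{x,x'\}$
\[
\mu(g)=2^{-D}+\mathbf 1\bigl(\Pi(x)\ne\Pi(x')\bigr)\sum_{z\in\{x,x'\}:\ \Pi(z)\ne*}2^{-|\tau(z)|}.
\]
By (T2), each value of $\Pi$ other than $*$ is taken on a run of consecutive grid points. At most two slots have exactly one point in this run. There are two possible values per trace, so (T1) gives $\sum_g\mu(g)\le1+4=5$.

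Suppose that a network with profile $\Pi$ outputs $1$ and $2$ on the two points of slot $g$. We claim that $\mu(g)\ge2^{-\min\{|\tau(x)|,|\tau(x')|\}}$. If both traces are longer than $D$, the term $2^{-D}$ suffices. Otherwise $\Pi(x)\ne\Pi(x')$, and the shorter trace appears in the sum. Consequently, if the network memorizes the dataset of $(g_1,\ldots,g_m)$ with average activity at most $a$, then
\[
\mu(g_1)\cdots\mu(g_m)\ge2^{-na/2}\ge2^{-ma-a/2}.
\]
These products add up to at most $5^m$ over all tuples. One profile thus serves at most $5^m2^{ma+a/2}$ tuples.

Let $1\le V\le n$. By Lemma \ref{lem:count}, $\mathcal N(V,D)$ has at most $2^{4C_1V\lambda}$ profiles on the grid. If they serve all tuples, then
\[
m\bigl(\lambda-a-\log(20e)\bigr)\le4C_1V\lambda+a/2\le5C_1V\lambda.
\]
Since $\log(20e)<6$, the left side is at least $m\epsilon\lambda/4$ by (\ref{eq:gap}), and so $V\ge\epsilon m/(20C_1)$. Now take $V=\lfloor\epsilon m/(40C_1)\rfloor$; the claim is again trivial if $V=0$. Some tuple is not served, and by (\ref{eq:member}) its dataset requires $\min\{P(f),45aU(f)\}\ge V+1$.

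For [iii], label $1/n,\ldots,1$ alternately by $1$ and $2$. By (T2), at most two patterns share a trace. Thus $\sum_i2^{-A(x_i;f)}\le2$ by (T1), and Jensen's inequality gives the first claim. For the second, let $s=\min\{p,n-1\}$, let $u=(1/n,\ldots,1/n)$, and let $e_j$ be the $j$th unit vector. Give label $1$ to $u$, and label $2$ to $u+e_j/n$ for $1\le j\le s$ and to $u+je_1/n$ for $2\le j\le n-s$. Each of the first $s$ coordinates must have an outgoing weight. These weights are active at every pattern, because no coordinate of a pattern is zero.
\end{proof}

We can now state the main result. Given a class of datasets, let $U^\star(a)$ be the least number such that each dataset of the class is memorized by a network with at most that many neurons and with $A(x;f)\le a$ for all $x$. Define $P^\star(a)$ in the same way for weights.

\begin{theorem}\label{th:main}\leavevmode
\begin{enumerate}[label={[\roman*]}]
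\item There is an absolute constant $C$ such that, for the class of all datasets and $a\ge C(r+\log n)$,
\[
U^\star(a)\in\Theta\Bigl(\frac{nr}a+\sqrt{nr}+r\Bigr),\qquad P^\star(a)\in\Theta(nr).
\]
\item For each $\epsilon\in(0,1)$, there is a constant $C_\epsilon$ such that the following hold for the class of $(\delta,b)$-datasets and $a\ge C_\epsilon\log n$, with implied constants depending only on $\epsilon$. If $a\le(1-\epsilon)L$, then
\[
U^\star(a)\in\Theta\Bigl(\frac na+\sqrt n\Bigr),\qquad P^\star(a)\in\Theta(n).
\]
If $a\ge(1+\epsilon)L$, then
\begin{align}
U^\star(a)&\in\Theta\Bigl(\min\Bigl\{\frac na+\sqrt n,\ \ \frac{nb}{a^2}+(nb)^{1/3}+L\Bigr\}\Bigr),\label{eq:U}\\
P^\star(a)&\in\Theta\Bigl(\min\Bigl\{n,\ \ \frac{nb}a+\sqrt{nb}+L+\bar p\Bigr\}\Bigr).\label{eq:P}
\end{align}
\end{enumerate}
All statements remain true if only the average activity is required to be at most $a$.
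\end{theorem}

The proof, in Appendix \ref{app:main}, optimizes the parameters in Theorems \ref{th:general}--\ref{th:conv}. The terms that do not involve $a$ are the levels at which a larger budget stops helping.

For scalar outputs, the theorem shows what it costs to have only $O(\sqrt n)$ neurons. The least possible budget is of order $\sqrt n$ for arbitrary datasets, and of order $n^{1/4}$ for binary labels and $L\in O(\log n)$. The threshold is also visible at logarithmic budgets. Let $b=1$ and $\delta=n^{-\kappa}$, where $p$ and $\kappa$ are fixed and $\kappa$ is large in terms of $\epsilon$. As $a$ grows from $(1-\epsilon)\kappa\log n$ to $(1+\epsilon)\kappa\log n$, the optimal numbers of neurons and weights both drop by a factor of order $\log n$.

The synthesis theorem of \cite{koyuncu} converts active weights into operations of a conditional network, but it does not preserve size. In Appendix \ref{app:cor}, we therefore treat conditional networks directly and obtain the following.

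\begin{corollary}\label{cor}\leavevmode
\begin{enumerate}[label={[\roman*]}]
\item Every dataset is memorized by a conditional network of size $O(nr)$ with $\lceil\log n\rceil+O(\bar p+r)$ operations per input. In the worst case, $\Omega(\bar p+r+\log n)$ operations are necessary.
\item There is an absolute constant $C$ such that the least size sufficient to memorize every $(\delta,b)$-dataset with at most $T$ operations per input is $\Theta(n)$ if $C(\bar p+\log n)\le T\le L/4$, and $\Theta(nb/T)$ if $C(\bar p+b+L)\le T\le\sqrt{nb}$.
\end{enumerate}
\end{corollary}

\section{Conclusions and Discussions}\label{sec:concl}
We have determined how large a memorizing ReLU network must be when its activity is limited. Logarithmic recall is compatible with a sublinear number of neurons, but the saving is one logarithmic factor in general and two for polynomially separated patterns with binary labels. Separation begins to help at $(1\pm\epsilon)\log(1/\delta)$ active neurons. Letting some patterns use more computation than others does not change the worst-case rates.

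Some questions remain. Theorem \ref{th:main} does not describe the window $a=(1+o(1))L$, or budgets within a small constant factor of the minimum $\log n$. As in \cite{koyuncu}, our weights are real numbers, and we have not optimized their precision. Our constructions also use the long skip connections that the model permits. Finally, all results concern memorization, and make no claim about training or generalization.

\appendix

\section{Proof of Lemma \ref{lem:table}}\label{app:table}
In the constructions, $H$ denotes a sufficiently large weight. It can always be chosen, because correct outputs are needed on only finitely many inputs.

{\bf Step-1:} We begin with a variant of the routing tree of \cite{koyuncu}. Its switches are modified so that no input can open two branches.

\begin{lemma}\label{lem:router}
Let $Z_1<\cdots<Z_K$ be finite non-empty subsets of $[0,\infty)$. There is a network with input nodes $(c,z)$, output pairs $(c_1,z_1),\ldots,(c_K,z_K)$, $O(K)$ neurons and weights, and load $O(\log(2K))$, with the following properties. If $c=1$ and $z\in Z_\ell$, then pair $\ell$ equals $(1,z)$ and all other pairs are zero. For every real $(c,z)$, at most one output pair contains an active neuron.
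\end{lemma}
\begin{proof}
Take a binary tree of depth $\lceil\log K\rceil$ whose leaves are $Z_1,\ldots,Z_K$ in order. Each vertex holds a pair of neurons, and the root holds $(\phi(c),\phi(z))$. Consider an inner vertex with pair $(c',z')$. Choose $\theta$ strictly between the sets of its left subtree and those of its right subtree, and define
\[
g^\pm=\phi\bigl(\pm(z'-\theta c')\bigr),\qquad v^\pm=\phi\bigl(Hg^\pm-\phi(Hg^\pm-v)\bigr)=\min\{v,Hg^\pm\},\quad v\in\{c',z'\}.
\]
The left child has gate $g^-$ and holds the two neurons $v^-$. The right child has gate $g^+$ and holds the two neurons $v^+$. Choose $H$ with $H|y-\theta|\ge\max\{1,y\}$ for all $y\in\bigcup_\ell Z_\ell$. Then such a pair $(1,y)$ is passed to the correct child, and the other child receives zero. Each switch has ten neurons and at most twenty weights, none of which is active if $(c',z')=(0,0)$.

Now take any real input. Call a vertex open if it is the root or its gate is positive. If a vertex is not open, both predecessors of each of its neurons are zero, so its pair is inactive and zero, and its children are not open. Also, $g^+$ and $g^-$ are never both positive. The open vertices therefore form a single path from the root. This proves the load bound and the last claim.
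\end{proof}

{\bf Step-2:} We prove [i]. Let $s=\min\{N,\lfloor t/r\rfloor\}$. Merge consecutive sets $Y_i$, $s$ at a time, into $K=\lceil N/s\rceil\le2Nr/t+1$ sets, and apply Lemma \ref{lem:router} to them with input $(1,y)$. For $j=1,\ldots,s$, introduce the $r+2$ neurons
\[
B_j=\phi\Bigl(\sum_\ell c_\ell\,v_{(\ell-1)s+j}\Bigr),\qquad
\alpha_j=\phi\Bigl(\sum_\ell c_\ell\min Y_{(\ell-1)s+j}\Bigr),\qquad
\gamma_j=\phi\Bigl(\sum_\ell c_\ell\max Y_{(\ell-1)s+j}\Bigr),
\]
where $\phi$ acts componentwise and terms with index above $N$ are omitted. Together they have at most $N(r+2)$ incoming weights. At most one $c_\ell$ is ever active, so at most $s(r+2)\le3t$ of these weights are active. Component $\nu$ of the output is
\begin{equation}\label{eq:select}
\phi\Bigl(\sum_{j=1}^s\phi\bigl(B_{j,\nu}-H\phi(\alpha_j-y)-H\phi(y-\gamma_j)\bigr)\Bigr).
\end{equation}
Let $y\in Y_i$ with $i=(\ell-1)s+j$. Then $B_j=v_i$ and $y\in[\alpha_j,\gamma_j]$. For $j'\ne j$, either $B_{j'}=0$ or $y\notin[\alpha_{j'},\gamma_{j'}]$, so term $j'$ vanishes for large $H$. The output is thus $v_i$. Expression (\ref{eq:select}) needs $O(sr)$ neurons and weights over all $\nu$, and $sr\le\min\{t,Nr\}$. Adding up the three stages gives [i].

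{\bf Step-3:} We prove [ii]. Let $s=\lfloor t/\beta\rfloor\ge t/(2\beta)$, extend $E$ by zeros, and define the words
\[
\omega_i=\sum_{j=0}^{s-1}2^{\beta j}E(is+j),\qquad 0\le i<\lceil M/s\rceil.
\]
Apply [i], with $r=2$, to map each $y\in Y$ to $(\omega_i,is)$, where $i=\lfloor My/s\rfloor$. There are at most $\min\{M,2M\beta/t+1\}$ words, so this stage obeys the bounds of [ii]. It remains to decode the entry with $O(t)$ neurons and weights.

If $v$ ranges over a finite set, then $\mathbf 1(v\ge\theta)=\phi(1-H\phi(\theta-v))$ for large $H$. Starting from $\omega=\omega_i$, compute for $\ell=s\beta-1,\ldots,0$ the bit $\xi_\ell=\mathbf 1(\omega\ge2^\ell)$, and replace $\omega$ by $\phi(\omega-2^\ell\xi_\ell)$. Also compute $I_j=\mathbf 1(My-is\ge j)$ for $0\le j\le s$. The difference $I_j-I_{j+1}$ is $1$ if $\lfloor My\rfloor=is+j$, and $0$ otherwise. Hence
\[
E(\lfloor My\rfloor)=\phi\Bigl(\sum_{j=0}^{s-1}\phi\Bigl(\sum_{\ell=0}^{\beta-1}2^\ell\xi_{\beta j+\ell}-2^\beta(1-I_j+I_{j+1})\Bigr)\Bigr).
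\]
The decoder has $O(s\beta)$ neurons and weights, and $s\beta\le t$. This proves the lemma.

\section{Proof of Theorem \ref{th:sep}}\label{app:sep}
{\bf Step-1:} We construct a hash function from the triangle wave $\Lambda(z)=\operatorname{dist}(z,2\mathbb Z)\in[0,1]$. Computing this wave by repeated folding is standard \cite{telgarsky}. To locate the threshold, we need to spend only slightly more than one neuron per fold.

\begin{lemma}\label{lem:hash}
Let $0<\eta\le1$, and let $u_1,\ldots,u_m\in[0,1]^q$ be $\eta$-separated. Let $h(u)=\Lambda(w^Tu+w_0)$, where $w$ and $w_0$ are independent and uniform on $[0,2/\eta]^q$ and $[0,2]$.
\begin{enumerate}[label={[\roman*]}]
\item Each $h(u_i)$ is uniform on $[0,1]$, and $\Pr(|h(u_i)-h(u_j)|\le\rho)\le4\rho$ for $i\ne j$ and $\rho>0$. In particular, for some $h$, the values $h(u_i)$ are $1/(4m^2)$-separated.
\item Let $F=\lceil\log(4q/\eta)\rceil$ and let $k\ge1$ be an integer. Every such $h$ is computed on $[0,1]^q$ by a network with at most $(1+1/k)F+2$ neurons and $O(q+kF)$ weights.
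\end{enumerate}
\end{lemma}
\begin{proof}
Modulo $2$, the variable $w^Tu_i+w_0$ is uniform and independent of $w$. Choose a coordinate in which $u_i$ and $u_j$ differ by at least $\eta$, and condition on the other coordinates of $w$. Then $w^T(u_j-u_i)$ is uniform on an interval of some length $\ell\ge2$. Its density modulo $2$ is at most $\lceil\ell/2\rceil/\ell\le1$, which is twice the uniform density. The joint density of $w^Tu_i+w_0$ and $w^Tu_j+w_0$ modulo $2$ is therefore at most twice the uniform one. Since $\Lambda$ maps the uniform law modulo $2$ to the uniform law on $[0,1]$, the pair $(h(u_i),h(u_j))$ has density at most $2$ on $[0,1]^2$. This gives the bound $4\rho$. A union bound with $\rho=1/(4m^2)$ completes [i].

For [ii], let $z_0=\phi(w^Tu+w_0)\in[0,2^F]$, and define
\[
g_j=\phi(z_{j-1}-2^{F-j}),\qquad z_j=z_{j-1}-2g_j,\qquad j=1,\ldots,F.
\]
Then $z_j=\min\{z_{j-1},2^{F-j+1}-z_{j-1}\}\in[0,2^{F-j}]$, and $\Lambda(z_j)=\Lambda(z_{j-1})$. Hence $z_F=h(u)$. Use a neuron for each $g_j$, but use a neuron for the non-negative quantity $z_j$ only if $k$ divides $j$ or $j=F$. Any other $z_j$ is written out as the last stored one minus twice the subsequent $g$'s. Each neuron other than $z_0$ then has at most $k+1$ incoming weights, and there are $F+\lceil F/k\rceil+1$ neurons.
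\end{proof}

{\bf Step-2:} We memorize one block. Passing colliding keys to a smaller table is a known technique in data structures; see \cite{muller}. Here we also shrink the word length from table to table.

\begin{lemma}\label{lem:block}
Let $t\ge b+\log n$ and $1\le m\le\min\{n,t^3\}$. Any $m$ points of $[0,1]$ that are $1/(4n^2)$-separated, with labels $d_i\in\{1,\ldots,2^b\}$, are memorized by a network with $O(mb/t+t)$ weights, $O(mb/t^2+t)$ neurons, and load $O(t)$.
\end{lemma}
\begin{proof}
All hash functions in this proof use $q=k=1$. By Lemma \ref{lem:hash}, $O(\log n)$ neurons and weights map the points to $1/(4m^2)$-separated points $y_1,\ldots,y_m\in[0,1]$. Since $m\le t^3$, a further hash function of the $y_i$ needs only $O(\log t)$ neurons and weights.

Let $J=\lceil\log(t/b)\rceil\ge1$. We construct sets $\{1,\ldots,m\}=S_0\supseteq\cdots\supseteq S_J$ with $|S_j|\le m8^{-j}$. Given $S_j$ with $j<J$, let $M_j=\lceil32m8^{-j}\rceil$, draw a hash function $h_j$, and place each $i\in S_j$ in cell $\lfloor M_jh_j(y_i)\rfloor$. Let $S_{j+1}$ consist of the members of $S_j$ that share a cell with another member. Its expected size is at most $4|S_j|^2/M_j\le m8^{-j-1}$. Fix an $h_j$ that attains this bound and has $h_j(y_i)<1$ for all $i\le m$; the latter holds with probability one.

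Define the table $E_j$ to be $d_i$ on a cell occupied by $i\in S_j$ alone, and $0$ on all other cells. Compute $e_j=E_j(\lfloor M_jh_j(y)\rfloor)$ for $y\in\{y_1,\ldots,y_m\}$ by Lemma \ref{lem:table}[ii], with $\beta=b+1$ and load parameter $t_j=2^{1-j}t$. This is allowed because $j<J$ implies $t_j>2b\ge\beta$. Including its hash function, level $j$ has
\begin{align*}
&O(4^{-j}mb/t+2^{-j}t+\log t)\ \text{weights},\\
&O(2^{-j}mb/t^2+2^{-j}t+\log t)\ \text{neurons},\\
&\text{load }O(2^{-j}t+\log t).
\end{align*}
Since $J\log t\in O(\log^2t)\subseteq O(t)$, the sums over $j$ obey the claimed bounds.

At most $m8^{-J}\le mb/t$ indices remain in $S_J$. By Lemma \ref{lem:table}[i], a network with $O(mb/t)$ weights, $O(mb/t^2+t)$ neurons, and load $O(t)$ provides an output $e_J\ge0$ that equals $d_i$ at $y_i$ for each $i\in S_J$. If $S_J$ is empty, set $e_J=0$.

Given $i$, let $j$ be the largest index with $i\in S_j$. At input $y_i$, we have $e_0=\cdots=e_{j-1}=0$, because $i$ collides at these levels, and $e_j=d_i\ge1$. So the label is the first non-zero $e_j$. For large $H$, this is the value $o_0$ of the recursion
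\[
o_J=e_J,\qquad o_j=\phi\bigl(e_j+\phi(o_{j+1}-He_j)\bigr),\quad j=J-1,\ldots,0,
\]
which adds $O(J)$ neurons and weights.
\end{proof}

{\bf Step-3:} We assemble the network. As in the proof of Theorem \ref{th:general}, keep at most $\bar p$ coordinates on which the patterns are $(\delta/n)$-separated. Apply Lemma \ref{lem:hash} with the given $k$ and with $F\le L+2\log n+3$. This first stage has at most $(1+1/k)L+O(\log n)$ neurons and $O(\bar p+kL)$ weights. It maps the patterns to $1/(4n^2)$-separated points of $[0,1]$.

Divide these points into consecutive blocks of size $\lfloor t^3/b\rfloor$, the last of which may be smaller. There are $K\le\min\{n,2nb/t^3+1\}$ blocks. Route them by Lemma \ref{lem:router}. For block $\ell$, take the network of Lemma \ref{lem:block}, with $c_\ell$ as its constant node and $z_\ell$ as its input. A final neuron adds the outputs of all blocks. A pattern of block $\ell$ gives $c_\ell=1$ and zero inputs to all other blocks, so its label is recalled.

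The router, the blocks, and the final neuron have $O(nb/t+Kt)$ weights and $O(nb/t^2+Kt)$ neurons, where $Kt\le2nb/t^2+t$. For every $x\in\mathbb R^p$, at most one block has a non-zero input. The other blocks are inactive, as are their weights to the final neuron. Thus only $O(\log n+t)=O(t)$ weights, and hence $O(t)$ neurons, are active after the first stage. Adding the first stage gives all four bounds of the theorem.

\section{Proof of Theorem \ref{th:main}}\label{app:main}
The upper bounds below hold for every input and the lower bounds use only the average activity, so both versions of the constraint are covered. Let $C_2\ge1$ bound the constants in the $O(t)$ terms for $A(x;f)$ in Theorems \ref{th:general} and \ref{th:sep}.

{\bf Step-1:} We prove the upper bounds. For [i], take $C=C_2$ and apply Theorem \ref{th:general} with $t=\min\{a/C_2,\sqrt{nr}+r+\log n\}$. With $r=1$, this also covers the case $a\le(1-\epsilon)L$ and the first entries of the minima in (\ref{eq:U}) and (\ref{eq:P}).

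Now let $a\ge(1+\epsilon)L$. Set $k=\lceil2/\epsilon\rceil$ and $t_0=\epsilon a/(4C_2)$. Since $(1+1/k)L\le(1-\epsilon/4)a$, the network of Theorem \ref{th:sep} obeys the budget whenever $b+\log n\le t\le t_0$. Take $C_\epsilon=12C_2/\epsilon$, so that $t_0\ge2\log n$.

If $b>t_0/2$, then $a\in O(b)$. The second entry of (\ref{eq:P}) is then $\Omega(n)$, and that of (\ref{eq:U}) is $\Omega(n/a+(na)^{1/3})\subseteq\Omega(n/a+\sqrt n)$. So the first entries suffice.

Suppose $b\le t_0/2$. For the weights, the first entry suffices if $b>n$. Otherwise, $b+\log n\in O(\sqrt{nb})$, and $t=\min\{t_0,\sqrt{nb}+b+\log n\}$ gives the second entry. For the neurons, if $b>\sqrt n$, then $a>\sqrt n$, and the first entry is at most $2\sqrt n\le2(nb)^{1/3}$, so it suffices. Otherwise, $b+\log n\in O((nb)^{1/3})$, and $t=\min\{t_0,(nb)^{1/3}+b+\log n\}$ gives the second entry.

{\bf Step-2:} We prove the lower bounds. Let $S$ be either $P^\star(a)$ or $U^\star(a)$. A network with at most $S$ weights, or at most $S$ neurons, has at most $S$ active neurons. Theorem \ref{th:conv}[iii] thus gives $S\ge\log(n/2)\ge\frac12\log n$. Every dataset in the class is memorized within size $S$ and with average activity at most
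\[
a'=\max\{\log n,\min\{a,S\}\}\le\min\{a,2S\}.
\]
We apply Theorem \ref{th:conv} with $a'$ in place of $a$. It bounds the quantity $Z$ from below, where $Z=S$ for weights and $Z=a'S$ for neurons.

For [i], Theorem \ref{th:conv}[i] with $b=\lceil a'+\log r\rceil$ gives $Z\in\Omega(nr)$. Hence $P^\star\in\Omega(nr)$ and $U^\star\in\Omega(nr/a+\sqrt{nr})$. Also, $U^\star\ge r$ by the definition of the output.

For [ii] with $a\le(1-\epsilon)L$, we have $\epsilon L\ge\epsilon a\ge12$. Theorem \ref{th:conv}[ii] gives $Z\in\Omega(n)$, that is, $P^\star\in\Omega(n)$ and $U^\star\in\Omega(n/a+\sqrt n)$.

For [ii] with $a\ge(1+\epsilon)L$, Theorem \ref{th:conv}[i] gives $Z\ge cnb/(a'+b)$. If $a'\le b$, then $Z\in\Omega(n)$. If $L\ge24$ and $a'\le L/2$, then again $Z\in\Omega(n)$, by Theorem \ref{th:conv}[ii] with $\epsilon=1/2$. In both cases we obtain the first entry of the relevant minimum. In the remaining case, $a'Z\in\Omega(nb)$ and $S\in\Omega(L)$. For weights, the former gives $S\in\Omega(nb/a+\sqrt{nb})$, and Theorem \ref{th:conv}[iii] adds $S\in\Omega(\bar p)$. For neurons, it gives $S\in\Omega(nb/a^2+(nb)^{1/3})$. We thus obtain the second entries, and the proof is complete.

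\section{Proof of Corollary \ref{cor}}\label{app:cor}
{\bf Step-1:} For the upper bound in [i], compute the projection $y$ from the proof of Theorem \ref{th:general}, and locate it among its $n$ values with $\lceil\log n\rceil$ comparisons. At leaf $i$, assign the outputs $\phi(d_{i,\nu}\cdot1)$, $\nu=1,\ldots,r$. This also gives the first upper bound in [ii].

For the second, let $t\ge\bar p+b+L$. Compute the first stage of Appendix \ref{app:sep}, Step-3, with $k=1$. Use comparisons to choose among consecutive blocks of at most $\lfloor t^2/b\rfloor$ points, of which at most $2nb/t^2+1$ are needed. At each leaf, evaluate the whole network of Lemma \ref{lem:block}, which now has $O(t)$ neurons and weights. The size is $O(nb/t+t)$, and there are at most $C_3t$ operations for an absolute constant $C_3$. Take $C\ge\max\{C_3,6\}$, large enough also for the first construction, and $t=T/C_3$. As $T\le\sqrt{nb}$, the size is $O(nb/T)$.

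{\bf Step-2:} For the lower bounds, restrict the input to $(x,0,\ldots,0)$. Define the trace by recording one bit for each executed assignment, namely whether its value is positive, and the two bits $\mathbf 1(v>\beta)$ and $\mathbf 1(v<\beta)$ for each comparison of $v$ with $\beta$. With at most $T$ operations, the trace has length at most $2T$.

The first $j$ bits determine whether the program has ended. If it has not, the next bit tests the positivity of a polynomial that is affine in $x$ and has degree at most $j+1$ in the constants of the program. Each output is zero or one of these polynomials. So (T1) and (T2) hold. Apart from the values of its constants, a scalar-output program of size at most $V$ is described by $O(V)$ symbols from an alphabet of size $O(V)$, using one symbol for all the zero inputs. Taking this description as the skeleton, the proof of Lemma \ref{lem:count} applies to such programs, with no need for heavy nodes.

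The counting arguments for Theorem \ref{th:conv}[i] and [ii] use only (T1), (T2), and Lemma \ref{lem:count}. With $r=1$ and $a=2T$, they show that the size must be $\Omega(nb/(T+b))$, and that it must be $\Omega(n)$ if $2T\le L/2$ and $L\ge24$. This proves [ii].

For [i], the alternating dataset of Theorem \ref{th:conv}[iii], with its label repeated in each output component, gives $2T\ge\log(n/2)$. On the second dataset there, the path followed by $u$ must use each of the first $\min\{p,n-1\}$ coordinates, since otherwise some $u+e_j/n$ would follow the same path and receive the same output. Each use costs an operation. Finally, the $r$ outputs need $r$ assignments. The largest of the three bounds is $\Omega(\bar p+r+\log n)$, which completes the proof.

\end{document}
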